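# THE PRICE OF PRIVACY IN PERSONALIZED FEDERATED LEARNING BASED ON TARGET INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classical Federated Learning (FL) needs only a minimizer of the global loss. Target interpolation, where each user minimizes a weighted average of its own loss and the global loss, needs the global loss as a function. The `pFedGT` method treats this function as unavailable, partly for reasons of privacy, and replaces it by a quadratic. This paper asks how accurately the function can be published under user-level $(\varepsilon,\delta)$-differential privacy. For $m$ arbitrary convex Lipschitz losses in any fixed dimension $d$, the minimax uniform error is $(m\varepsilon)^{-\beta_d}$ up to logarithmic factors, where

$$\beta_d=\min\Big\{1,\ \frac{d+7}{3d+1},\ \frac4d\Big\},\qquad (\beta_d)_{d\ge1}=\Big(1,\ 1,\ 1,\ \tfrac{11}{13},\ \tfrac34,\ \tfrac23,\ \tfrac47,\ \tfrac12,\dots\Big).$$

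For smooth losses the exponent is $\min\{1,4/d\}$. Nonsmoothness therefore has a polynomial cost in dimensions four and five, and in no other dimension. A single release serves all users and all personalization coefficients.

## 1 INTRODUCTION

In FL, users train a model together while trying to keep their data private. When they want one shared model, the cost of differential privacy is well understood. For convex Lipschitz losses, the optimal excess loss is about $\sqrt d/(m\varepsilon)$ (Bassily et al., 2014).

Personalized Federated Learning (PFL) seeks one model per user. In the target interpolation formulation of Anonymous, user $i$ minimizes $\gamma_if_i+(1-\gamma_i)\bar f$, where $\bar f$ is the average of all the losses. Different users need $\bar f$ at different points, and those points depend on private data. The `pFedGT` method avoids this difficulty by broadcasting one vector that specifies an isotropic quadratic surrogate for $\bar f$. The error of that surrogate need not decrease with $m$: it is constant if every loss equals $|w_1|$.

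We ask how much of this error privacy forces: *what is the most accurate surrogate for the global loss that a server can privately broadcast?*

**Contributions**:

- We determine the minimax uniform error for convex Lipschitz losses in every fixed dimension, up to logarithmic factors. In dimensions four and five, the hard losses have kinks along curved surfaces.
- We give a mechanism, `PrivTarget`, that attains this error. It rests on a refinement of the classical entropy bound for convex functions, in which the approximation may leave a remainder with a small Lipschitz constant.
- We show that the resulting personalized models have optimal excess loss among all private broadcast methods, up to logarithmic factors, when $d\notin\{4,5\}$. For smooth losses we obtain the optimal rate in every dimension.

## 2 RELATED WORK

### 2.1 Personalized Federated Learning

Interpolating the local and global losses also appears as "data interpolation" in Mansour et al. (2020). Anonymous turns this objective into a game and proves convergence to its Nash equilibrium, without a formal privacy guarantee. A private broadcast followed by local computation is the billboard model of Hsu et al. (2014), used for PFL by Bietti et al. (2022). Aliakbarpour et al. (2025) show that a billboard useful to its participants must also serve newcomers. Our excess loss lower bound uses that idea.

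### 2.2 Private release of functions

Hall et al. (2013) release functions by adding Gaussian process noise, and Aldà & Rubinstein (2017) perturb Bernstein polynomials. Huang & Roth (2014) treat averages of distance functions. Private multiplicative weights (Hardt & Rothblum, 2010) applies to any class with known metric entropy, such as convex functions (Dudley, 1974; Bronshtein, 1976), and chaining can sharpen such bounds (Błasiok et al., 2019). We know of no earlier determination of the rate for general convex losses. Applied directly, these tools reach our exponent for $d\le3$ and $d\ge8$, but not in between (Table 1).

Several of our ingredients have precedents. Lemma 4 is a form of query release with relative error (Ghazi et al., 2025), and charges users individually as in Kaplan et al. (2021). Lemma 5 is the fingerprinting argument of Bun et al. (2014; 2017). We prove both for completeness. Lemma 2 is related to the counting of caps by polarity in Arya et al. (2020), and our hard instance uses the parabolic scaling of curvelets (Candès & Donoho, 2004).

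## 3 ALGORITHM

### 3.1 Problem formulation

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. Let $\mathcal F$ be the set of convex 1-Lipschitz functions on $\mathbb B$ that vanish at $0$. The target of user $i$ is

$$T_i(w)=\gamma_if_i(w)+(1-\gamma_i)\bar f(w),\qquad \bar f=\frac1m\sum_{j=1}^mf_j. \tag{1}$$

A trusted server broadcasts a message $\Pi$. The broadcast is $(\varepsilon,\delta)$-*private* if $\Pr[\Pi\in S]\le e^\varepsilon\Pr[\Pi'\in S]+\delta$ for every event $S$, whenever $\Pi'$ is the broadcast after one user's loss is replaced. We study two minimax errors:

$$\mathsf{Obj}=\inf\sup_{f_1,\dots,f_m}\mathbb E\|\hat f-\bar f\|_\infty,\qquad \mathsf{Risk}_\gamma=\inf\sup_{f_1,\dots,f_m}\max_i\mathbb E\Big[T_i(\hat w_i)-\min_{\mathbb B}T_i\Big].$$

The infima range over private broadcasts and decoding rules. The surrogate $\hat f$ is computed from $\Pi$, and the model $\hat w_i\in\mathbb B$ from $(\Pi,f_i)$. In $\mathsf{Risk}_\gamma$, all coefficients equal $\gamma$.

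Throughout, $n=m\varepsilon$. Constants may depend on $d$, and $\tilde O$ also hides a fixed power of $\log(m/\delta)$.

### 3.2 Proposed algorithm: PrivTarget

The server repeatedly improves a public estimate $G\in\mathcal F$. For each scale $h$, it builds an averaging operator $Q$ with $O(h^{-d})$ nodes, adapted so that $QG-G\le3h^2$ (Lemma 1). The residual $r_j=Qf_j-f_j$ of one user can be of order $h$ near a kink. When $G$ is accurate, however, the average residual is small at every point.

Each residual is split by height (Lemma 3):

$$r_j=r_j^\circ+\sum_{\lambda\in\{h,\,h/2,\,\dots,\,h^2\}}r_j^\lambda,\qquad |r_j^\circ|\le16h^2,\quad |r_j^\lambda|\le\min\{48\lambda,|r_j|\}. \tag{2}$$

The layer $r_j^\lambda$ can be described with $\tilde O(h\lambda^{-(d+1)/2})$ bits. Its average can be released by Gaussian noise or by multiplicative weights (Lemma 4). With at most $s$ participants and $\nu=s\varepsilon$, the errors of these two options are governed by

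$$E_1=\lambda^{1/2}h^{1-d/2}\nu^{-1},\qquad E_2=\lambda^{(3-d)/8}h^{5/4}\nu^{-1/2}. \tag{3}$$

Users with unusually large residuals are deferred to a later pass, whose operators are adapted to them. Below, $J=\lceil\log_2m\rceil$, and $\Gamma\ge1$ is a polylogarithmic factor fixed in Appendix B.1. The sets of users are never published.

**Algorithm 1** `PrivTarget`

1. Set $U=[m]$, $s=m$ and $\hat f=0$.
2. While $s\varepsilon\ge2$, run one pass:
   - Set $\alpha=(s\varepsilon)^{-\beta_d}$, $A=U$, $G=0$ and $\Delta=1$.
   - Repeat $J$ times: $(A,G)\leftarrow\text{Refine}(A,G,\Delta)$, then $\Delta\leftarrow\Gamma\sqrt{\alpha\Delta}$.
   - Set $\hat f\leftarrow\hat f+(s/m)G$, $U\leftarrow U\setminus A$ and $s\leftarrow s/2$.
3. Broadcast $\hat f$. User $i$ minimizes $\gamma_if_i+(1-\gamma_i)\hat f$ over $\mathbb B$.

**Algorithm 2** Refine$(A,G,\Delta)$

1. Put $h_k=2^{-k}$ and $W_k=5h_k^2+2\Delta$ for $0\le k\le K$, where $\alpha\le h_K^2<4\alpha$.
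2. Build $Q_k$, with node set $X_k$, from $G$ and $h_k$. Let $X_{K+1}$ be an $\alpha$-net of $\mathbb B$ of size $O(\alpha^{-d})$.
3. Put $r_{j,k}=Q_kf_j-f_j$. Let $A'$ consist of the $j\in A$ with $\sum_{x\in X_{k+1}}|r_{j,k}(x)|\le2JK|X_{k+1}|W_k$ for all $k<K$.
4. For each $k$, obtain an estimate $\hat r_k$ of $s^{-1}\sum_{j\in A'}r_{j,k}$ on $X_{k+1}$ by releasing the pieces in (2).
   - If $k<K$, use Gaussian noise for $r^\circ$ and for layers with $E_1\le E_2$. Use Lemma 4 for the other layers.
   - If $k=K$, estimate $r^\circ$ by zero and use Lemma 4 for every layer.
5. Set $\hat F_0=0$ on $X_0=\{0\}$, and $\hat F_{k+1}=Q_k\hat F_k-\hat r_k$ on $X_{k+1}$.
6. Return $A'$ and a function $G'\in\mathcal F$ closest to $\hat F_{K+1}$ in the maximum norm on $X_{K+1}$.

There are $O(\log^4m)$ releases in total, and $(\varepsilon,\delta)$ is divided equally among them.

## 4 ANALYSIS

**Assumption 1.** Every loss $f_j$ belongs to $\mathcal F$.

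**Assumption 2.** $0<\varepsilon\le1$, $n=m\varepsilon\ge2$ and $0<\delta\le1/(24m)$.

Other radii and Lipschitz constants follow by scaling. The normalization $f_j(0)=0$ does not affect any minimizer.

**Theorem 1.** Under Assumptions 1 and 2, `PrivTarget` is $(\varepsilon,\delta)$-private and its output $\hat f$ is convex. Both in expectation and with probability at least $1-\delta$,

$$\|\hat f-\bar f\|_\infty=\tilde O(n^{-\beta_d}).$$

On the latter event, $T_i(\hat w_i)-\min T_i=\tilde O((1-\gamma_i)n^{-\beta_d})$ for all users and all $\gamma_i\in[0,1]$ simultaneously.

**Theorem 2.** Under Assumptions 1 and 2, for every $\gamma\in(0,1)$ there are positive constants $c_d$ and $c_{d,\gamma}$ such that

$$\mathsf{Obj}\ge c_d\,n^{-\beta_d},\qquad \mathsf{Risk}_\gamma\ge c_{d,\gamma}\,n^{-\min\{1,4/d\}}.$$

**Corollary 1.** Fix $L\ge1$ and $\gamma\in(0,1)$. If the losses are also required to have $L$-Lipschitz gradients, then $\mathsf{Obj}$ and $\mathsf{Risk}_\gamma$ are both $\tilde\Theta(n^{-\min\{1,4/d\}})$.

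All proofs are in the appendix.

Table 1: Exponent of $1/n$ in the uniform error. The first two rows are our calculations of what direct use of earlier tools gives. They play no part in the proofs.

| Method | $d\le3$ | $4$ | $5$ | $6$ | $7$ | $d\ge8$ |
|---|---|---|---|---|---|---|
| Smoothing and Gaussian process noise | 1 | 2/3 | 1/2 | 2/5 | 1/3 | $2/(d-1)$ |
| Multiplicative weights and chaining | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | $4/d$ |
| `PrivTarget` (optimal) | 1 | **11/13** | **3/4** | **2/3** | **4/7** | $4/d$ |

**Remark 1.** The three terms of $\beta_d$ correspond to three places where a convex loss can store private information: its overall slope, many small smooth bumps, and the fine shape of a kink. In the last case, kinks of many orientations pass through each point, and their estimation errors accumulate.

**Remark 2.** The results are information-theoretic, and `PrivTarget` does not run in polynomial time. For nonsmooth losses with $d=4,5$ we determine $\mathsf{Obj}$ but not $\mathsf{Risk}_\gamma$. The exponent of the latter lies in $[11/13,1]$ and $[3/4,4/5]$, respectively.

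## 5 CONCLUSION

Privacy allows the global term of target interpolation to be published with uniform error $\tilde\Theta((m\varepsilon)^{-\beta_d})$. Up to dimension three, publishing the whole function costs essentially no more than publishing its minimizer. In high dimension, the exponent $4/d$ limits every private broadcast method, even for smooth losses. This gives a formal reason to settle for a simple surrogate there, as `pFedGT` does.

## REFERENCES

F. Aldà and B. Rubinstein. The Bernstein mechanism: Function release under differential privacy. *AAAI*, 2017.

M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, and J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. *AISTATS*, 2025.

Anonymous. A game-theoretic approach to personalized federated learning based on target interpolation. Manuscript under review.

R. Arya, S. Arya, G. da Fonseca, and D. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *SODA*, 2020.

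R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization. *FOCS*, 2014.

A. Bietti, C.-Y. Wei, M. Dudík, J. Langford, and Z. S. Wu. Personalization improves privacy-accuracy tradeoffs in federated learning. *ICML*, 2022.

J. Błasiok, M. Bun, A. Nikolov, and T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.

E. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

E. Bronshtein and L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

E. Candès and D. Donoho. New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.*, 2004.

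R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

B. Ghazi et al. PREM: Privately answering statistical queries with relative error. *COLT*, 2025.

R. Hall, A. Rinaldo, and L. Wasserman. Differential privacy for functions and functional data. *JMLR*, 2013.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

J. Hsu, Z. Huang, A. Roth, T. Roughgarden, and Z. S. Wu. Private matchings and allocations. *STOC*, 2014.

Z. Huang and A. Roth. Exploiting metric structure for efficient private query release. *SODA*, 2014.

H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. *COLT*, 2021.

Y. Mansour, M. Mohri, J. Ro, and A. T. Suresh. Three approaches for personalization with applications to federated learning. arXiv:2002.10619, 2020.

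# APPENDIX

Appendix A establishes the tools used by the algorithm. Appendix B proves the results of Section 4.

## A BUILDING BLOCKS

We use two standard results.

**Proposition 1** (Bronshtein & Ivanov, 1975). For $0<h\le1$, every convex body in a ball of radius 3 in $\mathbb R^{d+1}$ contains $O(h^{-d})$ points whose convex hull is within Hausdorff distance $h^2$ of the body.

**Proposition 2** (see Dwork & Roth, 2014).

1. Privacy parameters add under adaptive composition.
2. If each user holds a vector in $\mathbb R^X$ of Euclidean norm at most $V$, Gaussian noise releases the sum $(\varepsilon,\delta)$-privately. With probability $1-\delta$, its maximum error is $O(V\log(2|X|/\delta)/\varepsilon)$.
3. Sample one of $k$ options with probability proportional to $e^{\eta\cdot\mathrm{score}}$. The chosen score is within $a$ of the best, except with probability $ke^{-\eta a}$. If one user changes each score by at most 1, the choice is $(2\eta,0)$-private.

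**Lemma 1.** For $G\in\mathcal F$ and $0<h\le1$, there are a set $X\subset\mathbb B$ of size $O(h^{-d})$ and $X$-valued random variables $Y_w$, $w\in\mathbb B$, such that, with $Qf(w)=\mathbb Ef(Y_w)$,

$$\|\mathbb EY_w-w\|\le h^2,\qquad \mathbb E\|Y_w-w\|^2\le4h^2,\qquad QG-G\le3h^2. \tag{4}$$

Consequently $-h^2\le Qf-f\le2h$ for every $f\in\mathcal F$. For $h=1$ we may take $X=\{0\}$.

*Proof:* Let $H=G+\|\cdot\|^2$. Apply Proposition 1 to $\{(w,z):w\in\mathbb B,\ H(w)\le z\le2\}$, and project the resulting points to $\mathbb B$ to obtain $X$. Approximating $(w,H(w))$ by a convex combination gives $Y_w$ with $\|\mathbb EY_w-w\|\le h^2$ and $\mathbb EH(Y_w)\le H(w)+h^2$. Expanding the square,

$$QG(w)-G(w)+\mathbb E\|Y_w-w\|^2\le3h^2.$$

For every $f\in\mathcal F$, Jensen's inequality gives $Qf(w)\ge f(\mathbb EY_w)\ge f(w)-h^2$. Taking $f=G$ completes (4). Also $Qf(w)-f(w)\le\mathbb E\|Y_w-w\|\le2h$. The case $h=1$ is immediate. ■

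Approximating convex functions uniformly within $\lambda$ takes about $\lambda^{-d/2}$ bits. The next lemma reduces this by a factor of about $\sqrt\lambda/h$ by allowing a slowly varying remainder.

**Lemma 2.** Let $0<h^2\le\lambda\le h\le1$. There is a family $\mathcal G$ with

$$\log|\mathcal G|=O\big(h\lambda^{-(d+1)/2}\log^2(2/\lambda)\big)$$

such that every $f\in\mathcal F$ equals $g+e_1+e_2$, where $g\in\mathcal G$, $\|e_1\|_\infty\le2\lambda$, and $e_2$ is $(2\lambda/h)$-Lipschitz.

*Proof:* Put $D=\lambda/h\in[\sqrt\lambda,1]$. Call the $\sqrt\lambda/2$-neighborhood of a segment of length $D$ a *tube*.

Each tube inside $3\mathbb B$ contains the $\sqrt\lambda/4$-neighborhood of a segment of length at least $D/2$ with endpoints in a fixed $\sqrt\lambda/4$-net. There are $O(\lambda^{-d})$ such neighborhoods, each of volume $\Omega(D\lambda^{(d-1)/2})$. By uniform sampling and a union bound, some set $P\subset3\mathbb B$ of size $O(h\lambda^{-(d+1)/2}\log(2/\lambda))$ meets every tube inside $3\mathbb B$.

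Given $f$, define

$$H=f+\tfrac12\|\cdot\|^2,\qquad H^*(p)=\max_{v\in\mathbb B}\{\langle p,v\rangle-H(v)\},\qquad \underline H(w)=\max_{p\in P}\{\langle p,w\rangle-H^*(p)\}.$$

The function $\varphi_w(p)=H(w)+H^*(p)-\langle p,w\rangle$ is convex and nonnegative. The error $e=H-\underline H$ satisfies $e(w)=\min_P\varphi_w$.

Consider an interior point $w$ where $H$ and $\underline H$ are differentiable and $e(w)>\lambda$. Put $p_0=\nabla H(w)\in2\mathbb B$ and $p_1=\nabla\underline H(w)\in P$. Then $\varphi_w(p_1)=e(w)$, and strong convexity of $H$ gives $\varphi_w(p)\le\frac12\|p-p_0\|^2$. For $0\le t\le1/2$ and $\|v\|\le\sqrt\lambda$, it follows that

$$\varphi_w\big((1-t)(p_0+v)+tp_1\big)\le(1-t)\lambda/2+te(w)<e(w).$$

These points lie in $3\mathbb B$, and none belongs to $P$. If $\|p_1-p_0\|\ge2D$ they would contain a tube, which is impossible. Hence $\|\nabla e(w)\|<2D$.

The Lipschitz function $e_2=(e-\lambda)_+$ thus has gradient of norm at most $2D$ almost everywhere, so it is $2D$-Lipschitz on $\mathbb B$. Moreover $0\le e-e_2\le\lambda$.

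Obtain $g$ from $\underline H-\frac12\|\cdot\|^2$ by rounding each $H^*(p)\in[0,4]$ down to a multiple of $\lambda$. This changes the function by at most $\lambda$ and leaves at most $(5/\lambda)^{|P|}$ possibilities. ■

**Lemma 3.** Let $h=2^{-k}$ and let $Q$ be as in Lemma 1. For every $f\in\mathcal F$, the residual $r=Qf-f$ has a decomposition (2). The layer $r^\lambda$ lies in a family that depends only on $(Q,h,\lambda)$ and has log-cardinality $O(h\lambda^{-(d+1)/2}\log^2(2/\lambda))$.

*Proof:* Take $g$ from Lemma 2 at height $\lambda$. By (4),

$$|r-(Qg-g)|\le4\lambda+2h\cdot2\lambda/h=8\lambda.$$

Set $a^\lambda=(Qg-g-8\lambda)_+$ and $a^{2h}=0$. Then $0\le a^\lambda\le r_+$. Since $-h^2\le r\le2h$, we also have $|r-a^\lambda|\le16\lambda$, including for $\lambda=2h$. Take $r^\lambda=a^\lambda-a^{2\lambda}$ and $r^\circ=r-a^{h^2}$. Each layer is determined by at most two choices of $g$. ■

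**Lemma 4.** Let $X$ and $\mathcal U\subset[0,1]^X$ be finite, with $0\in\mathcal U$. Let $N\ge\max\{1,\log|\mathcal U|\}$ and $M>0$. There is a mechanism that is $(\varepsilon,\delta)$-private on all inputs $u_1,\dots,u_m\in\mathcal U$ and has the following guarantee. If $\sum_ju_j(x)\le M$ for every $x$, then with probability $1-\delta$ it estimates $\sum_ju_j$ with maximum error

$$O\Big(\log^3(2mN|X|/\delta)\,\big(M\sqrt N/\varepsilon\big)^{1/2}\Big).$$

*Proof:* Let $\Lambda=C\log^2(2mN|X|/\delta)$ for a large constant $C$, and let $a=\Lambda(M\sqrt N/\varepsilon)^{1/2}$. If $a\ge M$, output zero. Otherwise $a>\Lambda^2/\varepsilon$, and we set

$$\eta=\Lambda/a,\qquad \zeta=a/(4M)\le1/4,\qquad \ell=16M^2N/a^2\ge16.$$

*The mechanism.* There are $I=\lfloor\log_2m\rfloor+1$ epochs. Put $\varepsilon'=\varepsilon/(3I)$ and $\delta'=\delta/(4I)$. Each epoch starts with a public set $\mathcal R\subset\mathcal U$ and a public number $m'$, initially $\mathcal U$ and $m$.

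Let $P_1$ be uniform on $\mathcal U$, and let $T=\lfloor8Mm'N/a^2\rfloor+1\le8m\sqrt N+1$. In round $t=1,\dots,T$, define

$$\mathcal A_t=\Big\{u\in\mathcal R:\sum_{t'<t}u(x_{t'})<\ell\Big\},\qquad g_{t,x}(u)=u(x)\mathbf 1[u\in\mathcal A_t],$$

$$e_t(x)=\sum_jg_{t,x}(u_j)-m'\,\mathbb E_{P_t}g_{t,x}.$$

Sample $(x_t,\sigma_t)\in X\times\{\pm1\}$ with probability proportional to $\exp(\eta\sigma e_t(x))$. Then set $P_{t+1}\propto P_t\exp(\zeta\sigma_tg_{t,x_t})$.

After round $T$, sample a round $\tau$ with probability proportional to $\exp(-\varepsilon'\|e_\tau\|_\infty/2)$. Add $x\mapsto m'\mathbb E_{P_\tau}g_{\tau,x}$ to the output, remove $\mathcal A_\tau$ from $\mathcal R$, and halve $m'$.

*Accuracy.* Suppose that at most $m'$ users have $u_j\in\mathcal R$. Let $P$ put mass $1/m'$ on each of their vectors and the remaining mass on $0$. By Proposition 2, except with probability $\delta/I$, every sampled score in the epoch is within $a$ of the best.

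If $\|e_t\|_\infty\ge2a$, then $b=\sigma_te_t(x_t)\ge a$. Using $e^z\le1+z+z^2$ for $|z|\le1$, and $m'\mathbb E_{P_t}g_{t,x_t}\le M+b$, we get

$$m'\big[\mathrm{KL}(P\|P_t)-\mathrm{KL}(P\|P_{t+1})\big]\ge\zeta b-\zeta^2(M+b)\ge\frac{a^2}{8M}.$$

Since $\mathrm{KL}(P\|P_1)\le N$, this cannot happen in all $T$ rounds. Hence $\|e_\tau\|_\infty\le3a$.

At most $M(T-1)/\ell\le m'/2$ users have vectors in $\mathcal R\setminus\mathcal A_\tau$, so the supposition holds in the next epoch. After $I$ epochs no user remains, and the total error is at most $3aI$.

*Privacy.* Fix the history before an epoch. Compare an arbitrary input with the input in which $u_j$ is replaced by $0$, and take expectations under the latter. Put $y_t=\sigma_tg_{t,x_t}(u_j)$. The likelihood ratio of the $T$ rounds is

$$\mathcal L=\prod_t\frac{e^{\eta y_t}}{\mathbb E_te^{\eta y_t}},$$

where $\mathbb E_t$ conditions on earlier rounds. The definition of $\mathcal A_t$ ensures $\sum_ty_t^2\le\ell+1$ on every transcript.

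Let $|p|\ge1$, $|p|\eta\le1/4$ and $z=p\eta y_t$. Convexity of $v\mapsto v^p$ gives

$$(\mathbb E_te^{\eta y_t})^p\ge1+p\,\mathbb E_t(e^{\eta y_t}-1)\ge\mathbb E_t(1+z-z^2)\ge\mathbb E_te^{z-3z^2}.$$

The last step uses $\log(1+v)\ge v-v^2$ for $v\ge-1/2$. Iterating over $t$ yields $\mathbb E[\mathcal L^p\exp(-3p^2\eta^2\sum_ty_t^2)]\le1$, and therefore

$$\mathbb E\mathcal L^p\le\exp\big(3p^2\eta^2(\ell+1)\big).$$

Take $q=\log(e/\delta')/\varepsilon'$. Since $\eta^2\ell=16\varepsilon^2/\Lambda^2$, a large $C$ gives $3(q+1)^2\eta^2(\ell+1)\le1$, and in particular $(q+1)\eta\le1/4$. Markov's inequality with $p=q+1$ and $p=-q$ shows that, in either direction, the privacy loss exceeds $\varepsilon'$ with probability at most $\delta'$.

Passing through the zeroed input, the rounds are $(2\varepsilon',4\delta')$-private under replacement. The choice of $\tau$ is $(\varepsilon',0)$-private. Composition over the epochs finishes the proof. ■

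## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 1

*Privacy.* Given the earlier releases, whether user $j$ participates and what it contributes depend only on $f_j$. A nonparticipant contributes zero. In a Gaussian release at level $k<K$, the bounds (2) and the test in step 3 give, for every input,

$$\sum_{x\in X_{k+1}}r^\lambda_{j,k}(x)^2=\tilde O(\lambda h_k^{-d}W_k),\qquad \sum_{x\in X_{k+1}}r^\circ_{j,k}(x)^2=O(h_k^{4-d}). \tag{5}$$

For the other layers, we apply Lemma 4 separately to the positive and negative parts of $r_{j,k}^\lambda/(48\lambda)$, with $M=sW_k/(48\lambda)$. Their possible values form public families by Lemma 3. Composition proves privacy.

*One refinement.* With probability at least $1-\delta$, every release meets its accuracy guarantee whenever its hypothesis holds. We work on this event. Write $F_A=s^{-1}\sum_{j\in A}f_j$, and suppose that

$$|A|\le s,\qquad \|F_A-G\|_\infty\le\Delta,\qquad \Delta\ge\alpha.$$

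We claim that, for a suitable $\Gamma=\tilde O(1)$,

$$|A\setminus A'|\le\frac s{2J},\qquad \|F_{A'}-G'\|_\infty\le\Gamma\sqrt{\alpha\Delta}. \tag{6}$$

Since $r_{j,k}\ge-h_k^2$, Lemma 1 gives, at every point,

$$\frac1s\sum_{j\in A}|r_{j,k}|\le Q_kF_A-F_A+2h_k^2\le W_k.$$

This verifies the hypothesis of Lemma 4. By Markov's inequality, each of the $K$ tests removes at most $s/(2JK)$ users. This proves the first part of (6).

Fix a level and write $h=h_k$. Both $h^2$ and $\Delta$ are at least $\alpha$, so $W_k\le7h^2\Delta/\alpha$. By (5) and Lemmas 3 and 4, the two ways of releasing a layer have respective errors

$$\tilde O\Big(\frac{\sqrt{\lambda h^{-d}W_k}}{\nu}\Big)=\tilde O\Big(E_1\sqrt{\Delta/\alpha}\Big),\qquad \tilde O\Big(\sqrt{\frac{\lambda W_k}{\nu}}\,\big(h\lambda^{-(d+1)/2}\big)^{1/4}\Big)=\tilde O\Big(E_2\sqrt{\Delta/\alpha}\Big).$$

We now show that $\min\{E_1,E_2\}\le\alpha=\nu^{-\beta_d}$ whenever $\alpha\le h^2\le\lambda\le h\le1$. The minimum is at most any weighted geometric mean, and (3) gives:

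| $d$ | Upper bound on $\min\{E_1,E_2\}$ |
|---|---|
| $\le3$ | $E_1\le h^{(3-d)/2}\nu^{-1}\le\nu^{-1}$ |
| $4$ | $E_1^{9/13}E_2^{4/13}=(\lambda/h)^{4/13}\,\nu^{-11/13}$ |
| $5$ | $E_1^{1/2}E_2^{1/2}=(\lambda/h)^{1/8}\,\nu^{-3/4}$ |
| $6$ | $E_1^{1/3}E_2^{2/3}=(h^2/\lambda)^{1/12}\,\nu^{-2/3}$ |
| $7$ | $E_1^{1/7}E_2^{6/7}=(h^2/\lambda)^{5/14}\,\nu^{-4/7}$ |
| $\ge8$ | $E_2\le h^{2-d/4}\nu^{-1/2}\le\alpha^{1-d/8}\nu^{-1/2}=\alpha$ |

At level $K$ only Lemma 4 is used, and $h^2\asymp\alpha$. For $d\ge3$ we have $E_2\le h^{2-d/4}\nu^{-1/2}=O(\alpha)$, because $\alpha\ge\nu^{-4/d}$. For $d\le2$ we have $E_2\le h\nu^{-1/2}=O(\alpha)$.

For $k<K$, the piece $r^\circ$ has error $\tilde O(h^{2-d/2}/\nu)=\tilde O(\alpha)$, because $h^2\ge\alpha\ge\max\{\nu^{-1},\nu^{-4/d}\}$. Discarding it at level $K$ costs at most $64\alpha$.

On $X_{k+1}$ we have $F_{A'}=Q_kF_{A'}-s^{-1}\sum_{j\in A'}r_{j,k}$. Each $Q_k$ averages values on $X_k$, so it does not increase the maximum error. The errors therefore add, and $\hat F_{K+1}$ is within $\tilde O(\sqrt{\alpha\Delta})$ of $F_{A'}$ on $X_{K+1}$. Since $F_{A'}\in\mathcal F$, fitting $G'$ at most doubles this error. Passing from the net to $\mathbb B$ adds $2\alpha$. This proves (6).

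*All passes.* Suppose a pass starts with $|U|\le s$. The hypotheses of (6) hold initially and persist through the $J$ refinements. At most $s/2$ users are deferred, so the next pass also starts with $|U|\le s$.

The ratio $\Delta/(\Gamma^2\alpha)$ is initially at most $m$, and each refinement takes its square root. Hence $\Delta\le2\Gamma^2\alpha$ at the end of the pass. Since $\beta_d\le1$ and $\nu\le n$, the pass contributes error

$$\frac sm\,\tilde O(\nu^{-\beta_d})=\tilde O\big(\nu^{1-\beta_d}/n\big)=\tilde O(n^{-\beta_d}).$$

There are $O(\log m)$ passes, and the users left at the end contribute at most $2/n$.

The output is always convex with $\|\hat f\|_\infty\le2$, so the failure event adds $O(1/m)$ to the expected error. Finally, $T_i(\hat w_i)-\min T_i\le2(1-\gamma_i)\|\hat f-\bar f\|_\infty$. ■

### B.2 Proof of Theorem 2

**Lemma 5.** Let $p$ be uniform on $[-1,1]^N$. Given $p$, let $z_1,\dots,z_k\in\{\pm1\}^N$ have independent entries with $\mathbb Ez_j=p$, and let $\bar z$ be their average. Suppose $\varepsilon\le1$, $k\varepsilon\le\sqrt N/12$ and $k\delta\le1/24$. Then every $(\varepsilon,\delta)$-private estimate $\hat z\in[-1,1]^N$ satisfies $\mathbb E\|\hat z-\bar z\|_1\ge N/6$.

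*Proof:* For a coordinate $c$, put $\phi(p_c)=\mathbb E[\hat z_c\mid p_c]$. Differentiating the likelihood and integrating by parts,

$$\mathbb E\Big[\hat z_c\sum_j(z_{j,c}-p_c)\Big]=\mathbb E[(1-p_c^2)\phi'(p_c)]=2\mathbb E[p_c\hat z_c]\ge\frac23-2\mathbb E|\hat z_c-\bar z_c|.$$

Let $Z_j=\langle\hat z,z_j-p\rangle$, so that $|Z_j|\le2N$. Define $Z_j'$ in the same way, but with the estimate computed after resampling the $j$-th input. Then $\mathbb EZ_j'=0$ and $\mathbb E|Z_j'|\le\sqrt N$. Applying privacy to the positive and negative parts gives $\mathbb EZ_j\le2\varepsilon\sqrt N+4N\delta$. Hence

$$2N/3-2\mathbb E\|\hat z-\bar z\|_1\le\sum_j\mathbb EZ_j\le N/3.\qquad■$$

**Lemma 6.** Let $R\le m$ and $n\le R\sqrt N/12$. Suppose functions $g_b$ and $\psi_{b,c}$, for $b\in[R]$ and $c\in[N]$, satisfy:

- (a) $g_b+\sum_cz_c\psi_{b,c}\in\mathcal F$ for all $b$ and all $z\in\{\pm1\}^N$;
- (b) $\|\sum_{b,c}v_{b,c}\psi_{b,c}\|_{L^2(\mathbb B)}\ge\kappa\|v\|_2$ for all $v$.

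Then $\mathsf{Obj}=\Omega(\kappa\sqrt{N/R})$.

*Proof:* Form $R$ groups of $k=\lfloor m/R\rfloor$ users, and give the remaining users zero loss. Draw signs independently for each group as in Lemma 5, and assign the losses in (a). Then

$$\bar f=\frac km\sum_b\Big(g_b+\sum_c\bar z_{b,c}\psi_{b,c}\Big).$$

Project $\hat f$ in $L^2$ onto the convex set of functions of this form with coefficients in $[-1,1]$. Call the resulting coefficients $\hat z$. By (b),

$$\|\hat f-\bar f\|_{L^2}\ge\frac{\kappa}{2R}\|\hat z-\bar z\|_2\ge\frac{\kappa}{2R\sqrt{RN}}\|\hat z-\bar z\|_1.$$

Lemma 5, applied to each group, gives $\mathbb E\|\hat z-\bar z\|_1\ge RN/6$. The uniform norm dominates the $L^2$ norm up to a constant. ■

We now give three hard instances.

**Slopes.** Give $k=\lfloor1/\varepsilon\rfloor$ users the loss $\sigma w_1$, with a common sign $\sigma$, and give the others zero loss. Applying privacy $k$ times shows that the two broadcasts are $(1,1/8)$-indistinguishable. Every rule for guessing $\sigma$ therefore errs with probability at least $1/5$ on one of the two inputs.

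Guess $\sigma$ from the sign of $\hat f(1,0,\dots,0)$, or from the first coordinate of a zero-loss user's model. This gives $\mathsf{Obj}=\Omega(1/n)$ and $\mathsf{Risk}_\gamma=\Omega((1-\gamma)/n)$.

**Bumps.** Choose $N\asymp(\gamma/h)^d$ points $x_c$ that are $3h$-separated and satisfy $\gamma/4\le\|x_c\|\le\gamma/2$. Take $h$ to be a small multiple of $\gamma n^{-2/d}$, so that $N\ge144n^2$. Fix a smooth $\psi$ supported in $\mathbb B$ with $\psi(v)=v_1$ for $\|v\|\le1/2$. Put

$$g(w)=\tfrac18\|w\|^2,\qquad \psi_c(w)=c_0h^2\psi\big((w-x_c)/h\big).$$

For a small constant $c_0\le1/8$, every $g+\sum_cz_c\psi_c$ with $|z_c|\le1$ lies in $\mathcal F$, is $\frac18$-strongly convex, and has a 1-Lipschitz gradient. The supports are disjoint, so Lemma 6 applies with $R=1$ and $\kappa\asymp h^{2+d/2}$. Taking $\gamma=1/2$ gives $\mathsf{Obj}=\Omega(n^{-4/d})$.

For $\mathsf{Risk}_\gamma$, give these random losses to users $1,\dots,m-1$. Put $\gamma'=\gamma+(1-\gamma)/m$ and $f^{(c)}(w)=g(w)-\langle x_c,w\rangle/(4\gamma')$, which belongs to $\mathcal F$. If user $m$ holds $f^{(c)}$, its target is $\frac18$-strongly convex with minimizer

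$$x_c-4c_0h(1-\gamma')\,\bar z_c\,(1,0,\dots,0).$$

Given a broadcast, run user $m$'s decoding rule with loss $f^{(c)}$. Solve the first coordinate of this formula for $\bar z_c$ and clip to $[-1,1]$, obtaining $\hat z_c$.

When user $m$ actually holds zero loss, Lemma 5 gives some $c$ with $\mathbb E|\hat z_c-\bar z_c|\ge1/6$. By privacy, this expectation is at least $(1/6-2\delta)/e$ when user $m$ holds $f^{(c)}$. Strong convexity then gives

$$\mathsf{Risk}_\gamma=\Omega\big((1-\gamma)^2h^2\big)\ge c_{d,\gamma}\,n^{-4/d}.$$

**Kinks.** Let $d\ge2$, let $h$ be small, and put $\rho=\sqrt h$. For a large constant $C_1$, let $\Theta$ be a maximal $C_1\rho$-separated set of unit vectors in a spherical cap of angular radius $\pi/8$.

A group is a pair $b=(\theta,t)$ with $\theta\in\Theta$ and $t\in3h\mathbb Z\cap[1/4,1/2]$. For each $\theta$, choose $N$ points $y_c\in\theta^\perp\cap\frac12\mathbb B$ that are $3\rho$-separated. We can arrange

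$$R\asymp h^{-(d+1)/2},\qquad N\asymp h^{-(d-1)/2}.$$

Fix a nonzero smooth $\xi$ supported in $[-1,1]$, and let $\omega=\xi^{(d+1)}$. Fix a nonzero smooth radial $\chi$ supported in the unit ball of $\mathbb R^{d-1}$. Let $\Psi$ vanish to the left of $-h$ and satisfy $\Psi''=h^{-1}\mathbf 1_{[-h,h]}$. Writing $w=u\theta+y$ with $y\perp\theta$, define

$$g_b(w)=\tfrac18\big(\|w\|^2+\Psi(u-t)\big),\qquad \psi_{b,c}(w)=c_0h\,\omega\Big(\frac{u-t}h\Big)\chi\Big(\frac{y-y_c}\rho\Big).$$

*Condition (a).* The functions $\psi_{b,c}$ with a common $\theta$ have disjoint supports inside $\mathbb B\setminus\{0\}$. Their gradients are $O(c_0)$, while $\|\nabla g_b\|\le1/2$. In a direction $v=v_u\theta+v_y$,

$$|v^\top\nabla^2\psi_{b,c}\,v|=O(c_0)\big(v_u^2/h+\|v_y\|^2\big).$$

Almost everywhere on the support of $\psi_{b,c}$, we have $v^\top\nabla^2g_b\,v\ge\frac18(v_u^2/h+\|v_y\|^2)$. So (a) holds for small $c_0$.

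*Condition (b).* All the $\psi_{b,c}$ have the same squared $L^2$ norm $V\asymp h^3\rho^{d-1}$. Consider two of them, $\psi$ and $\psi'$, whose directions satisfy $\vartheta=\|\theta-\theta'\|>0$. Choose a unit vector $v\perp\theta'$ with $\langle v,\theta\rangle\ge\vartheta/2$. Then

$$\omega\Big(\frac{u-t}h\Big)=\Big(\frac h{\langle v,\theta\rangle}\Big)^{d+1}\partial_v^{d+1}\Big[\xi\Big(\frac{u-t}h\Big)\Big].$$

Integrate by parts $d+1$ times in $\langle\psi,\psi'\rangle$. The $\omega$ factor of $\psi'$ is constant along $v$, and each derivative of a $\chi$ factor costs $O(1/\rho)$. Since $h/\rho=\rho$,

$$|\langle\psi,\psi'\rangle|=O\big((\rho/\vartheta)^{d+1}\big)V.$$

The support of $\psi$ has diameter $O(\rho)$, and $\langle\theta',w\rangle$ varies on it by $O(h+\rho\vartheta)$. It therefore meets $O(\vartheta/\rho)$ supports of direction $\theta'$. There are $O(2^{l(d-1)})$ directions with $2^lC_1\rho\le\vartheta<2^{l+1}C_1\rho$. In each row of the Gram matrix, the absolute values of the off-diagonal entries thus sum to at most

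$$O(V)\sum_{l\ge0}2^{l(d-1)}(2^lC_1)^{-d}\le V/2$$

once $C_1$ is large. This proves (b) with $\kappa=\sqrt{V/2}\asymp h^{(d+5)/4}$.

*Choice of scale.* We have $R\sqrt N\asymp h^{-(3d+1)/4}$. Taking $h$ to be a small multiple of $n^{-4/(3d+1)}$ ensures $n\le R\sqrt N/12$. Also $R=O(n^{(2d+2)/(3d+1)})\le m$ once $n$ exceeds a constant. For smaller $n$, the slope instance already gives the claimed bound. Lemma 6 yields

$$\mathsf{Obj}=\Omega\big(h^{(d+5)/4}h^{1/2}\big)=\Omega\big(n^{-(d+7)/(3d+1)}\big).$$

The three instances together prove Theorem 2. ■

### B.3 Proof of Corollary 1

The slope and bump instances have 1-Lipschitz gradients, which gives both lower bounds.

If $f\in\mathcal F$ has an $L$-Lipschitz gradient, Taylor's inequality and (4) give $|Qf-f|\le(1+2L)h^2$. Run Algorithm 2 once with $s=m$, $G=0$ and $\alpha=n^{-\min\{1,4/d\}}$, keeping all users.

For $k<K$, release the whole residual by Gaussian noise. Its error is $\tilde O((1+2L)h_k^{2-d/2}/n)=\tilde O((1+2L)\alpha)$. At level $K$, estimate the residual by zero, at a cost of at most $4(1+2L)\alpha$. The errors add as in Appendix B.1, giving both upper bounds. ■
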